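# PLATEAUS IN NON-NEGATIVE TENSOR APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $e_r$ be the squared $l^2$ error of a best nonnegative rank-$r$ approximation of a nonnegative tensor of order $n\ge2$. We determine how far this error can stagnate before it drops. For tensors of norm one, $1\le r<s$ and $1\le k\le n-1$, we prove that $e_r-e_{r+k}\ge c\,(e_r-e_s)^{2-(k+1)/n}$, where $c>0$ depends on $n,r,s$ but not on the dimensions. The exponent is optimal whenever $s\ge r+n-1$. Starting at any fixed rank $r\ge1$, and with the dimensions free, every strictly decreasing sequence of $n$ consecutive errors occurs, but not every sequence of $n+1$. If the starting rank is also free, every finite strictly decreasing positive sequence occurs, already for matrices.

## 1. INTRODUCTION

The number of terms in a matrix or tensor model is rarely known in advance. A common practice is to plot the error against the rank and to stop where the curve flattens; see *e.g.* [3, 8]. This presumes that if a few more terms bring almost nothing, the next ones will not bring much either.

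We ask to what extent this holds for best nonnegative approximations. The answer is governed by the order of the tensor. We state it after fixing notation and recalling what is known.

**1.1. Definitions and notation.** Let $n\ge 2$ and $V=\mathbb R^{d_1}\otimes\cdots\otimes\mathbb R^{d_n}$, with the $l^2$-norm. Let $V^+$ be the cone of tensors with nonnegative entries. Inequalities between vectors or tensors are entrywise, and $[j]=\{1,\dots,j\}$.

**Definition 1.** An *atom* is a tensor $u_1\otimes\cdots\otimes u_n$ with all $u_i\ge0$; it may be zero. The set of sums of $r$ atoms, *i.e.* of tensors of nonnegative rank at most $r$, is denoted $D_r$.

The set $D_r$ is closed [10], so the following minimum exists.

**Definition 2.** The *error curve* of $T\in V^+$ is the sequence $e_r=e_r(T)=\min_{X\in D_r}\|T-X\|^2$, $r\ge0$.

The function $\sqrt{e_r}$ is positively homogeneous and 1-Lipschitz. Let $X=\sum_j X_j$ be a best approximation, written as a sum of atoms. Since $D_r$ is a cone and atoms have nonnegative inner products,

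$$\langle T-X,X\rangle=0,\qquad \sum_j\|X_j\|^2\le\|X\|^2\le\|T\|^2. \tag{1.1}$$

With $R=T-X$, the *gain* of a correction $W\in V$ is

$$G(W)=\|R\|^2-\|R-W\|^2=2\langle R,W\rangle-\|W\|^2. \tag{1.2}$$

**1.2. Motivation.** For matrices without sign constraints, the possible errors are well understood [5]:

**Theorem 3** (Eckart–Young). *For real matrix approximation, passing from rank $r-1$ to rank $r$ decreases the squared error by the square of the $r$th singular value. In particular these decreases are nonincreasing.*

Best approximations of real tensors cannot be computed by deflation [18], but a weak form of Theorem 3 survives. The difference of two tensors of ranks $r$ and $s$ is a sum of $(r+s)^n$ orthogonal decomposable tensors, and gains of orthogonal corrections add up. So one more real term always yields a fraction $(r+s)^{-n}$ of what rank $s$ yields.

This argument fails on $D_r$, because a correction may be negative. Qi and Comon [14, Proposition 16] point out that deflation also fails for nonnegative tensors. Their work with Lim [15] shows that $e_r$ decreases strictly until it vanishes, but gives no rate. The best dimension-free rate we know of comes from the analysis of greedy algorithms; see [9], and [11] for cones. In our setting it reads as follows.

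**Proposition 4** (Greedy bound). *If $T\in V^+$, $\|T\|=1$ and $r<s$, then $e_r-e_{r+1}\ge (e_r-e_s)^2/(4s)$.*

Indeed, let $X$ and $Y$ be best approximations in $D_r$ and $D_s$, and let $\gamma=\sqrt{e_r-e_{r+1}}$. Every atom $B$ satisfies $\langle R,B\rangle\le\gamma\|B\|$. Hence $e_r-e_s\le2\langle R,Y\rangle\le2\gamma\sqrt s$ by (1.1).

An exponent 1 in place of 2 would bound the ratio of a later drop to the present one. Any larger exponent leaves room for a plateau followed by a drop arbitrarily larger than the variation along the plateau.

**1.3. Contributions.** Our main result, Theorem 17, is that the exponent for $k\le n-1$ additional terms is

$$2-\frac{k+1}{n},$$

and that it is optimal for $s\ge r+n-1$. For one additional term in order three it equals $4/3$. It reaches 1 exactly at $k=n-1$. So at a fixed rank, one has to look $n-1$ terms ahead to rule out a misleading plateau.

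Theorem 16 and Corollary 18 show that, at any fixed rank $r\geq1$, exactly $n$ consecutive errors can be prescribed freely. Theorem 10 shows that the rank must be fixed for such a restriction to exist. These statements are in the spirit of Bernstein's theorem on prescribed errors of polynomial approximation [1], and of [7] for GMRES.

Section 2 collects general tools, Section 3 treats matrices, and Section 4 treats tensors of order $n$. The last section proves Theorem 17.

## 2. DIFFERENCES AND DIRECT SUMS

Adding an atom costs one term. Subtracting one may cost more.

**Lemma 5.** *Let $0\ne B\le A$ be atoms. Then one can write $A=\otimes_i u_i$ and $B=\otimes_i v_i$ with $0\le v_i\le u_i$. If, in such a representation, $u_i=v_i$ for all but $q$ indices, then $A-B$ is a sum of $q$ atoms, each at most $A$.*

*Proof.* Choose nonnegative factors. The support of $v_i$ lies in that of $u_i$. Let $\rho_i$ be the largest ratio of an entry of $v_i$ to the corresponding nonzero entry of $u_i$. Then $\prod_i\rho_i\le1$, so we can rescale the $v_i$, without changing $B$, to have every $\rho_i\le1$. The second claim follows from

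$$A-B=\sum_{i=1}^n v_1\otimes\cdots\otimes v_{i-1}\otimes(u_i-v_i)\otimes u_{i+1}\otimes\cdots\otimes u_n.\qquad\square$$

Nonnegative rank is additive over direct sums [16, Lemma 4.1]. We need a version for approximations. Its proof uses random rounding in the manner of Maurey [13].

**Proposition 6.** *For nonnegative tensors $T',T''$ of order $n$,*

$$e_r(T'\oplus T'')=\min_{p+q=r}\big(e_p(T')+e_q(T'')\big).$$

*Proof.* The inequality $\le$ is clear. Let $T=T'\oplus T''$, and let $X=\sum_{j=1}^rX_j$ be a sum of atoms. Write $X_j=X_j'+X_j''+X_j^\circ$, where $X_j'$ and $X_j''$ are the two diagonal blocks, of norms $\alpha_j$ and $\beta_j$.

If $X_j=\otimes_i(u_i'+u_i'')$, then $X_j^\circ$ contains the blocks $u_1'\otimes u_2''\otimes\cdots\otimes u_n''$ and $u_1''\otimes u_2'\otimes\cdots\otimes u_n'$. The product of their norms is $\alpha_j\beta_j$, so $\|X_j^\circ\|^2\ge2\alpha_j\beta_j$.

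Independently for each $j$, choose $X_j'$ or $X_j''$ with probabilities proportional to $\alpha_j$ and $\beta_j$, and rescale it to norm $\alpha_j+\beta_j$. Call the result $\hat X_j$, and put $\hat X_j=0$ if $\alpha_j=\beta_j=0$. Its mean is $X_j'+X_j''$ and its variance is $2\alpha_j\beta_j$. Since the $X_j^\circ$ are nonnegative,

$$\mathbb E\Big\|T-\sum_j\hat X_j\Big\|^2\le\Big\|T-\sum_j(X_j'+X_j'')\Big\|^2+\sum_j\|X_j^\circ\|^2\le\|T-X\|^2 .$$

Every outcome uses $p$ atoms in one block and $r-p$ in the other, for some $p$. This gives $\ge$. $\square$

Let $I_p$ be the diagonal tensor of order $n$ with $p$ ones. Proposition 6 gives $e_q(I_p)=\max(p-q,0)$, and then

$$e_{p+q}(KI_p\oplus T)=e_q(T)\qquad\text{for all } q\ge0,\ K\ge\|T\|. \tag{2.1}$$

The next standard fact turns approximate constructions into exact ones.

**Lemma 7.** *Let $\mathcal B\subset\mathbb R^p$ be a closed ball with centre $y^*$ and radius $\rho$. If $F:\mathcal B\to\mathbb R^p$ is continuous and $\|F(y)-y\|\le\rho$ on $\mathcal B$, then $F$ takes the value $y^*$.*

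*Proof.* Apply Brouwer's theorem to $y\mapsto y^*+y-F(y)$. $\square$

## 3. ERROR CURVES OF MATRICES

We first show that every shape occurs somewhere along an error curve. We store a number in the factorizations of the matrix of an even cycle, as Shitov [17] does with a 4-cycle. Many copies are used, so that a few spare atoms can disturb only a few of them.

**Definition 8.** Let $p\ge1$, $N\ge p+2$, $1\ge x_0\ge\cdots\ge x_p\ge0$, and let $Z$ be an $N\times N$ matrix. The matrix $M(x,Z)$ has rows and columns labelled $(i,v)$ and $i^*$, for $i\in[N]$ and $v\in\mathbb Z/(2p+2)$, and further columns labelled $0,\dots,p,\infty$. Its entries are zero, except for the following:

- row $(i,v)$ has a 1 in columns $(i,v)$ and $(i,v+1)$;
- row $(i,1)$ has a 1 in column $i^*$, and row $(i,2l)$ has a 1 in column $l$, for $0\le l\le p$;
- row $i^*$ has a 1 in column $\infty$ and in every column $(i,v)$, the entry $1-x_l$ in column $l$, and the entry $Z_{ih}$ in column $h^*$.

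**Lemma 9.** *Let $r=(2p+2)N+1$ and $0\le j\le p$.*

1. *$M(x,x_jI)\in D_{r+j}$.*
2. *If $M(x,Z)\in D_{r+j}$, then $Z_{ii}\ge x_j$ for at least $N-j-1$ indices $i$.*

*Proof.* 1. Spend one atom on each column $l<j$, and delete these columns. Let $g$ be the row vector with 1 in column $\infty$, $x_j-x_l$ in column $l$ for $j\le l\le p$, and zeros elsewhere. Then

$$\text{row } i^*=(1-x_j)\sum_{v\text{ even}}\text{row }(i,v)+x_j\sum_{v\text{ odd}}\text{row }(i,v)+g .$$

So all rows are nonnegative combinations of $r$ nonnegative vectors.

2. Fix a decomposition into $r+j$ atoms. The support of each is a rectangle inside the support of $M=M(x,Z)$. Let $\Omega_i$ be the set of positions, other than $(i^*,i^*)$, whose row and column are both of the form $(i,\cdot)$ or $i^*$.

An atom with a nonzero entry in a row $(i,v)$ or a column $(i,v)$ vanishes on $\Omega_h$ for all $h\ne i$. Hence each atom meets at most one $\Omega_i$. Call it *free* if it meets none.

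No atom covers two of the positions $((i,v),(i,v))$, so each $\Omega_i$ is met by at least $2p+2$ atoms. Therefore at most $j+1$ atoms are free, and at least $N-j-1$ of the sets $\Omega_i$ are met by exactly $2p+2$ atoms. Fix such an $i$, and let $A_v$ be the atom covering $((i,v),(i,v))$.

We claim that $A_v$ vanishes on the rows $(i,v')$ with $v'\ne v$. An atom covering $((i,1),i^*)$ vanishes on the rows $(i,v')$ with $v'\neq1$. So it is $A_1$, and the claim holds for $v=1$. Assume it for $v$. Column $(i,v)$ is zero in the rows $(i,v')$ with $v'\ne v-1,v$, so the position $((i,v-1),(i,v))$ must be covered by $A_{v-1}$. This atom is then nonzero in columns $(i,v-1)$ and $(i,v)$. Among the rows $(i,\cdot)$, only row $(i,v-1)$ allows this. The claim follows by going around the cycle.

Write $A_v=u_v\otimes w_v$ with $u_v(i,v)=1$, and put $\sigma_v=u_v(i^*)$. By the claim, $w_v$ agrees with row $(i,v)$ of $M$ in the columns $(i,\cdot)$ and $i^*$. Row $i^*$ now gives $\sigma_{v-1}+\sigma_v=1$ for all $v$, and $Z_{ii}\ge\sigma_1$.

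Suppose $\sigma_1<x_j$. For $l\le j$, the position $(i^*,l)$ gives

$$(1-\sigma_1)\,w_{2l}(l)\le1-x_l<1-\sigma_1 .$$

So $w_{2l}(l)<1$, and the position $((i,2l),l)$ is also covered by an atom other than $A_{2l}$, which is necessarily free.

An atom covering $(i^*,\infty)$ vanishes on all unstarred rows, so it is not one of the $A_v$. It also vanishes on the columns $(h,\cdot)$ with $h\ne i$, so it is free.

No atom covers two of these $j+2$ positions, since row $(i,2l)$ vanishes in the columns $0,\dots,p,\infty$ other than $l$. So there are $j+2$ free atoms, a contradiction. $\square$

**Theorem 10.** *For any $p\geq1$ and $\varepsilon_0>\cdots>\varepsilon_p>0$, there are a positive matrix $T$ and an integer $r$ such that $e_{r+j}(T)=\varepsilon_j$ for $0\le j\le p$.*

*Proof.* Take $r$ as in Lemma 9. Obtain $T_K(x)$ from $N^{-1/2}M(x,0)$ by multiplying every unstarred row and every unstarred column by $K>0$. Such scalings preserve nonnegative rank. We claim that, as $K\to\infty$ and uniformly in $x$,

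$$\Big(1-\frac{j+1}N\Big)x_j^2-o(1)\le e_{r+j}(T_K(x))\le x_j^2 . \tag{3.1}$$

The upper bound is Lemma 9(1). Suppose the lower bound fails by some $\delta>0$ along a sequence $K_\nu\to\infty$, $x^{(\nu)}\to x$. Undo the scaling in best approximations of $T_{K_\nu}(x^{(\nu)})$. We get matrices in $D_{r+j}$ that are bounded on the starred $N\times N$ block and differ from $M(x^{(\nu)},0)$ by $O(1/K_\nu)$ elsewhere. A subsequence converges to some $M(x,Z)\in D_{r+j}$ with $\|Z\|^2\le(N-j-1)x_j^2-N\delta$. This contradicts Lemma 9(2).

By homogeneity, assume $\varepsilon_0<1$. Let $y=(x_0^2,\dots,x_p^2)$ range over a small ball around $(\varepsilon_0,\dots,\varepsilon_p)$. Choose $N$ large, then $K$ large, and add a small positive constant to all entries of $T_K(x)$. By (3.1), Lemma 7 applies to the map sending $y$ to the errors $(e_r,\dots,e_{r+p})$ of this matrix. $\square$

**Remark 11.** Take $p=2$ and $x=(1,1,0)$ in (3.1). If $e_r-e_{r+2}\le C\,(e_r-e_{r+1})$ holds for all nonnegative matrices at $r=6N+1$, then $C\ge(N-1)/2$.

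## 4. PLATEAUS AT A FIXED RANK

From now on the starting rank is fixed. Our lower bounds on errors rest on the following inequality. Its proof adapts the substitution method of algebraic complexity [2], choosing the substitution so that nonnegativity is preserved.

**Lemma 12.** *Let*

$$P(z)=\sum_{j=1}^q\lambda_j\prod_{i=1}^n\ell_{ij}(z_i)=\sum_{S\subset[n]}\mu_S\prod_{i\in S}z_i,$$

*where $\lambda_j\ge0$ and each $\ell_{ij}$ is affine and nonnegative on $[0,1]$. Then, for any $n,q\geq0$,*

$$P(0,\dots,0)-P(1,\dots,1)\le\sum_{1\le|S|\le q}|\mu_S| .$$

*Proof.* We use induction on $n$. The cases $n=0$ and $q=0$ are trivial. Write the right side as $M_0+M_1$, where $M_1$ collects the sets containing $n$. The function

$$h(\zeta)=P(0,\dots,0)-P(1,\dots,1,\zeta)$$

is affine, and we must show $h(1)\le M_0+M_1$. The induction hypothesis for $P|_{z_n=0}$ gives $h(0)\le M_0$. If no $\ell_{nj}$ is strictly decreasing, then $h(1)\le h(0)$ and we are done.

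Otherwise, let $\zeta\ge1$ be the smallest root of a strictly decreasing $\ell_{nj}$. All the numbers $\ell_{nj}(\zeta)$ are nonnegative, and one is zero. So $P|_{z_n=\zeta}$ has the same form with $q-1$ terms. Its coefficients are $\mu_S+\zeta\mu_{S\cup\{n\}}$, and by induction

$$h(\zeta)\le\zeta|\mu_{\{n\}}|+\sum_{\substack{S\subset[n-1]\\1\le|S|\le q-1}}|\mu_S+\zeta\mu_{S\cup\{n\}}|\le M_0+\zeta M_1 .$$

Interpolating between $0$ and $\zeta$ gives the bound at $1$. $\square$

Index the entries of a tensor in $(\mathbb R^2)^{\otimes n}$ by the set $S\subset[n]$ of modes in which the second coordinate is taken. For $0<t\le1$, put $a=(1,t)$ and $b=(0,1)$.

**Lemma 13.** *Let $Y\in D_q$, $K\ge0$ and $E=Y-Ka^{\otimes n}$. Then $E_U\ge-3^n\,t^{|U|-q}\,\|E\|$ for every $U\subset[n]$.*

*Proof.* Write $Y=\sum_{j=1}^q\otimes_i(u_{ij},v_{ij})$ with $u_{ij},v_{ij}\ge0$, and set

$$P(z)=\sum_{j=1}^q\ \prod_{i\notin U}u_{ij}\prod_{i\in U}\big((1-z_i)u_{ij}+z_iv_{ij}/t\big).$$

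At the indicator vector of $S\subset U$, this polynomial takes the value $K+t^{-|S|}E_S$. For nonempty $S\subset U$, Möbius inversion gives

$$\mu_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\,t^{-|S'|}E_{S'}.$$

Thus $|\mu_S|\le2^{|S|}t^{-q}\|E\|$ when $1\le|S|\le q$. Lemma 12 yields $E_\emptyset-t^{-|U|}E_U\le(3^n-1)t^{-q}\|E\|$. We conclude using $|E_\emptyset|\le t^{-q}\|E\|$. $\square$

The basic plateau comes from deleting the smallest entry of a rank one tensor.

**Proposition 14.** *Let $H_t=a^{\otimes n}-t^nb^{\otimes n}$. Then $e_n(H_t)=0$, and*

$$t^{2n}-9^n\,t^{4n-2q}\le e_q(H_t)\le t^{2n}\qquad(1\le q\le n).$$

*Proof.* Lemma 5 gives $H_t\in D_n$, and the approximation $a^{\otimes n}$ gives the upper bound. For $Y\in D_q$ and $E=Y-a^{\otimes n}$, Lemma 13 gives

$$\|Y-H_t\|^2=t^{2n}+2t^nE_{[n]}+\|E\|^2\ge t^{2n}-2\cdot3^nt^{2n-q}\|E\|+\|E\|^2 .$$

Minimize the right side over $\|E\|$. $\square$

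**Remark 15.** For $n=3$ and small $t$, the second term removes only a fraction $O(t^2)$ of $e_1(H_t)$, and the third removes all the rest.

That $H_t$ has nonnegative rank exactly $n$ also follows from the bound of Wang and Yuan on identities between sums of atoms [19, Theorem 4.3], which rests on [12]. Related results on low-degree moments of mixtures are in [4]. Here we need the error estimate, not only the rank.

Subtracting a chain of nested atoms gives any desired shape.

**Theorem 16.** *Let $r\ge1$ and $\varepsilon_1>\cdots>\varepsilon_n\ge0$. There is a nonnegative tensor $T$ of order $n$ with $e_{r+q-1}(T)=\varepsilon_q$ for $1\le q\le n$. If $r=1$ and $\varepsilon_n=0$, then $T$ can be chosen positive and of format $2\times\cdots\times2$.*

*Proof.* Assume first that $r=1$ and $\varepsilon_n=0$. By homogeneity, assume $\varepsilon_1<n^{-2}$. For parameters $n^{-2}>y_1>\cdots>y_{n-1}>y_n=0$, put

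$$c_j=\sqrt{y_{j-1}-y_j},\qquad B_j=b^{\otimes j}\otimes a^{\otimes(n-j)},\qquad T_q=t^{-n}a^{\otimes n}-\sum_{j=2}^qc_jB_j ,$$

and let $T=T_n$. Since $c_j<1/n$, the numbers $h_j=t^{-n}-\sum_{l=2}^jc_lt^{-l}$, $0\le j\le n$, are positive. The entry of $T_q$ at $S$ is $t^{|S|}h_j$, where $j\le q$ is largest with $[j]\subset S$. Hence $T_q$ is positive, and

$$T_q=\sum_{j=0}^{q-2}t^jh_j\,b^{\otimes j}\otimes(1,0)\otimes a^{\otimes(n-j-1)}+t^{q-1}b^{\otimes(q-1)}\otimes(h_{q-1},th_q)\otimes a^{\otimes(n-q)}$$

lies in $D_q$. In particular $e_n(T)=0$.

Let $1\le q<n$. The implied constants below depend only on $n$. Up to $O(t)$, the tensor $B_j$ is the basis tensor at the position $[j]$. Therefore

$$e_q(T)\le\|T-T_q\|^2=\sum_{j>q}c_j^2+O(t)=y_q+O(t).$$

Conversely, let $Y$ be a best approximation of $T$ in $D_q$, and let $E=Y-T_1$. Then $\|E\|\le2\|T-T_1\|=O(1)$. For $j>q$, Lemma 13 gives

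$$(Y-T)_{[j]}\ge E_{[j]}+c_j\ge c_j-O(t).$$

Summing squares over $j>q$, we get $e_q(T)\ge y_q-O(t)$.

So the continuous map $y\mapsto(e_1(T),\dots,e_{n-1}(T))$ tends uniformly to the identity as $t\to0$. By Lemma 7, it takes the value $(\varepsilon_1,\dots,\varepsilon_{n-1})$ for small $t$.

In general, let $T^0$ be such a tensor with errors $\varepsilon_q-\varepsilon_n$. Choose $N$ so large that $\eta^2=\varepsilon_n/N$ is at most $e_{q-1}(T^0)-e_q(T^0)$ for all $1\le q\le n$. Proposition 6 gives $e_q(T^0\oplus\eta I_N)=\varepsilon_q$ for these $q$. Finally, shift the ranks by $r-1$ using (2.1). $\square$

We now state that the plateau of $H_t$ is, up to a constant, the flattest possible.

**Theorem 17.** *Let $n\ge2$, $1\le k\le n-1$ and $1\le r<s$. Put*

$$\theta=2-\frac{k+1}n,\qquad m=r+s,\qquad C=r\,(m^28^m)^n .$$

*Every nonnegative tensor of order $n$ and norm one, of any dimensions, satisfies*

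$$e_r-e_{r+k}\ \ge\ \frac1{4n^2}\Big(\frac{e_r-e_s}{C}\Big)^{\theta}. \tag{4.1}$$

*If $s\ge r+n-1$, the exponent is optimal: for all $\theta'<\theta$ and $c>0$, some positive tensor of norm one and format $(r+1)\times\cdots\times(r+1)$ satisfies $e_r-e_{r+k}<c\,(e_r-e_s)^{\theta'}$.*

**Corollary 18.** *Fix $n\ge2$ and $r,L\ge1$. The following are equivalent:*

1. *every strictly decreasing sequence of $L$ positive numbers equals $(e_r,\dots,e_{r+L-1})$ for some nonnegative tensor of order $n$;*
2. *$L\le n$.*

*Proof.* If $L\le n$, use Theorem 16. For $k=n-1$, inequality (4.1) is homogeneous. So all nonnegative tensors of order $n$ satisfy $e_r-e_{r+n}\le4n^2C\,(e_r-e_{r+n-1})$, where $C$ is taken for $s=r+n$. This excludes some sequences of each length $L>n$. $\square$

**Remark 19.** The constant $C$ is not claimed to be sharp. For $n=2$ and $s=r+2$, the best constant grows at least linearly along $r=6N+1$ by Remark 11, and at most exponentially by (4.1). The improvement over Proposition 4 lies in the exponent, so it concerns drops that are small compared with $\|T\|^2$. By that proposition, for fixed $s$, only such drops can follow a very flat plateau.

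## 5. PROOF OF THEOREM 17

Let $X=\sum_{j=1}^rX_j$ and $Y=\sum_{j=1}^sY_j$ be best approximations of $T$ in $D_r$ and $D_s$, written as sums of atoms. Let $R=T-X$, and let $G$ be the gain (1.2). Then $G(Y-X)=e_r-e_s$, and for (4.1) we may assume this number is positive.

**Definition 20.** A tensor is a *move* if it is an atom, or if it equals $-B$ for an atom $B$ with $B\le X_j$ for some $j$.

The tensor $Y-X$ is the sum of the moves $Y_j$ and $-X_j$, but these may be far larger than their sum. We need moves whose size is comparable to $\|Y-X\|$, and whose number does not depend on the dimensions. They come from a truncation of the polyhedral cone used in the geometric description of nonnegative rank [6].

**Lemma 21.** *Let $f_1,\dots,f_m\in\mathbb R^d$ be nonnegative, with span $F$. There are at most $8^m$ pairs $(w_l,\varphi_l)\in\mathbb R^d\times F$ such that*

1. *$w_l\ge0$ and $\langle\varphi_l,f_j\rangle\ge0$ for all $l,j$;*
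2. *$f=\sum_l\langle\varphi_l,f\rangle w_l$ for all $f\in F$;*
3. *$\sum_l\|w_l\|^2\|\varphi_l\|^2\le m^2$.*

*Proof.* Fix an orthonormal basis of $F$. Let $Q$ be the polytope of all $\varphi\in F$ that have coordinates in $[-1,1]$ in this basis and satisfy $\langle\varphi,f_j\rangle\ge0$ for all $j$. It is defined by at most $3m$ inequalities, and a vertex is determined by those that are active. So $Q$ has at most $8^m$ vertices $\varphi_l$, and $\|\varphi_l\|^2\le m$.

Let $\xi_\nu$ be the orthogonal projection onto $F$ of the $\nu$th standard basis vector. Then $\langle\xi_\nu,f\rangle=f(\nu)$ for $f\in F$, and $\sum_\nu\|\xi_\nu\|^2=\dim F\le m$. In particular $\xi_\nu\in\|\xi_\nu\|\,Q$, so we can write

$$\xi_\nu=\sum_lw_l(\nu)\varphi_l,\qquad w_l(\nu)\ge0,\qquad\sum_lw_l(\nu)=\|\xi_\nu\| .$$

This gives 1, and pairing with $f$ gives 2. Finally $\sum_l\|w_l\|^2\le\sum_\nu\|\xi_\nu\|^2\le m$, which gives 3. $\square$

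**Lemma 22.** *Some move $W$ satisfies $G(W)\ge(e_r-e_s)/C$.*

*Proof.* In each mode $i$, apply Lemma 21 to the $m$ factors of the $X_j$ and $Y_j$, and let $F_i$ be their span. Taking tensor products gives at most $8^{mn}$ pairs $(W_l,\Phi_l)$, where each $W_l$ is an atom. They satisfy $\langle\Phi_l,X_j\rangle\ge0$, $\langle\Phi_l,Y\rangle\ge0$, and

$$\sum_l\|W_l\|^2\|\Phi_l\|^2\le m^{2n},\qquad U=\sum_l\langle\Phi_l,U\rangle W_l\quad\text{for all }U\in\otimes_iF_i .$$

Taking $U=X_j$ shows that $\langle\Phi_l,X_j\rangle W_l\le X_j$.

Let $Z=Y-X$ and $z_l=\langle\Phi_l,Z\rangle$, so that $Z=\sum_lz_lW_l$. If $z_l\ge0$, then $z_lW_l$ is a move. If $z_l<0$, then $|z_l|\le\sum_j\langle\Phi_l,X_j\rangle$. We can then write $|z_l|=\sum_jz_{lj}$ with $0\le z_{lj}\le\langle\Phi_l,X_j\rangle$, and each $-z_{lj}W_l$ is a move.

Thus $Z$ is a sum of at most $r8^{mn}$ moves $Z_p$, with

$$\sum_p\|Z_p\|^2\le\sum_lz_l^2\|W_l\|^2\le m^{2n}\|Z\|^2 .$$

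Put $\tau=m^{-2n}$. Each $\tau Z_p$ is a move, and

$$\sum_pG(\tau Z_p)\ge2\tau\langle R,Z\rangle-\tau\|Z\|^2=\tau\,(e_r-e_s).$$

The largest summand is at least $(e_r-e_s)/C$. $\square$

A negative move may cost $n-1$ terms. When only $k$ are available, we enlarge the subtracted atom until it differs from $X_j$ in at most $k+1$ modes. The size of this enlargement produces the exponent.

*Proof of Theorem 17.* Put $q=k+1$ and $\gamma=\sqrt{e_r-e_{r+k}}$. Then

$$G(W)\le\gamma^2\qquad\text{whenever }X+W\in D_{r+k}. \tag{5.1}$$

Applying this to the nonnegative multiples of an atom $A$ gives

$$\langle R,A\rangle\le\gamma\|A\| . \tag{5.2}$$

The moves form a closed set, and $G$ tends to $-\infty$ at infinity. So there is a move $W$ of maximal gain $g$. By Lemma 22, $0<(e_r-e_s)/C\le g\le e_r\le1$. It suffices to show that $\gamma^2\ge g^\theta/(4n^2)$.

If $W$ is an atom, then $\gamma^2\ge g\ge g^\theta$ by (5.1). So let $W=-B$ with $B\le X_j$. The function $\tau\mapsto G(-\tau B)$ on $[0,1]$ is maximal at $\tau=1$. Hence $-\langle R,B\rangle\ge\|B\|^2$, and

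$$\|B\|^2\le g\le-2\langle R,B\rangle . \tag{5.3}$$

By Lemma 5, write $X_j=\otimes_iu_i$ and $B=\otimes_iv_i$ with $0\le v_i\le u_i$. Number the modes so that the ratios $\|v_i\|/\|u_i\|$ are nondecreasing, and put

$$B'=v_1\otimes\cdots\otimes v_q\otimes u_{q+1}\otimes\cdots\otimes u_n,\qquad\beta=g^{q/(2n)} .$$

The geometric mean of the $q$ smallest ratios is at most that of all $n$. By (1.1) and (5.3),

$$\|B'\|\le\|X_j\|^{1-q/n}\|B\|^{q/n}\le\beta .$$

If $\gamma\ge\beta$, then $\gamma^2\ge g^{q/n}\ge g^\theta$, because $q/n\le1\le\theta$. Assume therefore that $\gamma<\beta$.

For $0<\tau\le1$, Lemma 5 shows that $X_j-\tau B'$ is a sum of $q$ atoms. So $X-\tau B'\in D_{r+k}$, and (5.1) gives

$$-2\tau\langle R,B'\rangle\le\gamma^2+\tau^2\beta^2 .$$

Take $\tau=\gamma/\beta$, or divide by $\tau$ and let $\tau\to0$ if $\gamma=0$. We obtain $-\langle R,B'\rangle\le\gamma\beta$.

Again by Lemma 5, $B'-B$ is a sum of $n-q$ atoms of norm at most $\beta$. By (5.2), $\langle R,B'-B\rangle\le(n-q)\gamma\beta$. Now (5.3) gives

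$$g\le-2\langle R,B'\rangle+2\langle R,B'-B\rangle\le2n\,\gamma\,g^{q/(2n)} .$$

Hence $\gamma^2\ge g^{2-q/n}/(4n^2)$, which proves (4.1).

For optimality, let $s\ge r+n-1$ and take $T=2I_{r-1}\oplus H_t$, of format $(r+1)\times\cdots\times(r+1)$. For small $t$ we have $\|H_t\|\le2$, so (2.1) and Proposition 14 give

$$e_r-e_{r+k}\le9^n\,t^{4n-2(k+1)}=9^n\,(t^{2n})^{\theta},\qquad e_r-e_s=(1-o(1))\,t^{2n}.$$

Moreover $\|T\|^2\to4r-3$ as $t\to0$. So, given $\theta'<\theta$ and $c>0$, the tensor $T/\|T\|$ satisfies $e_r-e_{r+k}<c\,(e_r-e_s)^{\theta'}$ for small $t$. By continuity, so do all nearby positive tensors of norm one. $\square$
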